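\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hM}{\widehat M}
\newcommand{\fn}[1]{\|#1\|_F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\poly}{poly}

\title{Optimal Sample Bounds for Matrix Completion\\ with Arbitrary Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
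Hardt showed that a variant of alternating minimization recovers the dominant part of an approximately low-rank matrix from random entries, in time nearly linear in the dimension. The sample bound is at least cubic in the rank, is polynomial in the condition number, and requires well-spread noise. We remove all three restrictions.

Let $A=M+N$ be a symmetric $n\times n$ matrix, where $M$ has rank $k$ and coherence $\mu$, and $N$ is arbitrary. From $t\mu kn$ random entries, our algorithm finds a matrix $\hM$ of rank at most $2k$ with
\[
\E\fn{A-\hM}^2\le\bigl(1+O(1/t)\bigr)\fn{N}^2+O\bigl(e^{-ct}\bigr)\fn{M}^2 .
\]
Both terms are optimal up to the constants. The running time is $n\cdot\poly(t\mu k,\log n)$. A rank-$k$ version recovers $M$ to within a constant multiple of the noise level. The best previous bound that we know of for a polynomial-time algorithm loses a factor $k^{1.5}$. The proof rests on a dimension-free bound for the correlation between a random matrix and incoherent matrices, which uses only second moments.
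\end{abstract}

\section{Introduction}

Matrix completion asks for a low-rank matrix given a random subset of its entries. When the matrix has rank exactly $k$ and coherence $\mu$, the sample complexity of exact recovery is now known. Cand\`es and Tao~\cite{CT10} showed that $\Omega(\mu kn\log n)$ entries are necessary. Hariri~\cite{Har26a} and Yan et al.~\cite{Yan26} recently proved that this many suffice for nuclear norm minimization. Following near-optimal bounds of Cai, Lu and You~\cite{CLY26}, Hariri~\cite{Har26b} attained the same bound with a fast nonconvex method.

Much less is known when the matrix is only close to low rank. This is the setting of the main theorem of Hardt~\cite{Hardt}. We observe entries of $A=M+N$, where $N$ is deterministic and may have full rank. Hardt's theorem and its successor~\cite{HW14} need a spectral gap, bounds on the rows and entries of $N$, and a number of samples far above $\mu kn$. Results for arbitrary $N$ lose a large factor in the error. Given $\fn N\le\Delta$, Cand\`es and Plan~\cite{CP10} obtain error about $\sqrt n\,\Delta$. Kelner, Li, Liu, Sidford and Tian~\cite{KLLST} obtain $k^{1.5+o(1)}\Delta$, and remark that they know of no information-theoretic barrier to $O(\Delta)$.

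We attain $O(\Delta)$. More precisely, we determine the optimal tradeoff between sample size and error for arbitrary $N$, using an algorithm whose running time is nearly linear in $n$.

\subsection{Our results}

As in~\cite{Hardt}, the matrices $A$ and $M$ are symmetric and $n\times n$; Appendix~\ref{app:rect} treats the rectangular case. They are fixed first, and then each position of $A$ is revealed independently with probability $p$. We write $M=U\Lambda U^\top$, with singular values $\sigma_1\ge\dots\ge\sigma_k>0$, and assume $\max_i\|e_i^\top U\|^2\le\mu k/n$. Besides the sample, the algorithm receives only $k$, $\mu$ and $p$. It outputs a matrix in factored form in expected time $n\cdot\poly(pn,\log n)$. Throughout, $\eps\in(0,1/2]$, and $x\gtrsim y$ means $x\ge Cy$ for a sufficiently large absolute constant $C$.

The three theorems below follow from Theorem~\ref{thm:main}. We start with the noise-free case.

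\begin{theorem}\label{thm:exact}
If $A=M$ and $pn\gtrsim\mu k\log(1/\eps)$, then with probability $9/10$ the algorithm outputs $\hM$ of rank at most $k$ with $\fn{M-\hM}\le\eps\fn M$.
\end{theorem}

The bound involves neither $\log n$ nor the condition number. It matches the order of the sample size in~\cite{Har26a,Har26b,Yan26} when $\eps$ is inverse polynomial in $n$, and is asymptotically smaller whenever $\eps=n^{-o(1)}$.

\paragraph{Noisy matrix completion.}
Suppose that $M$ is the best rank-$k$ approximation of $A$, and let $\gamma_k=1-\sigma_{k+1}(A)/\sigma_k>0$. Hardt's main theorem~\cite[Theorem 6.1]{Hardt} assumes
\begin{equation}\label{eq:spread}
\max_i\|e_i^\top N\|^2\le\mu_N\sigma_k^2/n,\qquad \max_{i,j}|N_{ij}|\le\mu_N\fn A/n .
\end{equation}
With $\mu^*=\max\{\mu,\mu_N,\log n\}$, it gives an orthonormal $X$ with $\|(I-UU^\top)X\|\le\eps$, with probability $9/10$, provided that
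\begin{equation}\label{eq:hardt}
pn\gtrsim\frac{k^2\mu^*\fn A^2\log n}{\gamma_k^2\sigma_k^2}
+\frac{k\mu^*(\fn M^2+\fn N^2/\eps^2)\log(n/\eps)\log^2n}{\gamma_k^5\sigma_k^2}.
\end{equation}
We prove a stronger conclusion from fewer samples, without assuming~\eqref{eq:spread}.

\begin{theorem}\label{thm:gap}
Let $M$ be the best rank-$k$ approximation of $A$, with $\gamma_k>0$. Suppose that
\begin{equation}\label{eq:ours}
pn\gtrsim\mu k\left(\log\frac{\fn M}{\gamma_k\eps\sigma_k}+\frac{\fn N^2}{\gamma_k^2\eps^2\sigma_k^2}\right).
\end{equation}
Then the algorithm outputs $\hM=XY^\top$, with $X\in\mathbb R^{n\times k}$ orthonormal, such that with probability $9/10$ both $\fn{M-\hM}\le\eps\sigma_k$ and $\fn{(I-UU^\top)X}\le\eps$.
\end{theorem}

For all values of the parameters, \eqref{eq:ours} is smaller than~\eqref{eq:hardt} by a factor $\Omega(\gamma_k^{-3}\log^2n)$. When the noise is small, the dependence on the rank drops from cubic to $k\log k$, and the dependence on $\sigma_1/\sigma_k$ drops from quadratic to logarithmic.

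Our third theorem needs no gap and no relation between $M$ and $N$.

\begin{theorem}\label{thm:agnostic}
Let $N=A-M$ be arbitrary and let $\eta\in(0,1]$. If $pn\gtrsim\mu k\,(1/\eta+\log(1/\eps))$, the algorithm outputs $\hM$ of rank at most $2k$ with
\[
\E\fn{A-\hM}^2\le(1+\eta)\fn N^2+\eps^2\fn M^2 .
\]
With $1/\eta^2$ in place of $1/\eta$ in the sample bound, the same holds with rank at most $k$.
\end{theorem}

Taking $\eta=1$ shows that, if $\fn N\le\Delta$, then $O(\mu kn\log(2+\fn M/\Delta))$ entries give $\fn{M-\hM}=O(\Delta)$ with probability $9/10$. For comparison, the error $k^{1.5+o(1)}\Delta$ in~\cite{KLLST} is obtained from $\widetilde O(k^{2+o(1)}n)$ entries when $\mu$ is polylogarithmic.

\paragraph{Remark on optimality and limitations.}
Appendix~\ref{app:lower} shows that both $\mu k/\eta$ and $\mu k\log(1/\eps)$ are necessary in Theorem~\ref{thm:agnostic}, regardless of running time. We do not know whether the rate $1/\eta$ is attainable with rank $k$, or whether $\gamma_k^{-2}$ is optimal in~\eqref{eq:ours}.

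Our algorithm keeps the outer loop of Hardt's, which alternates a least squares update on fresh samples with a step that restores incoherence. Both steps are different, however, and we claim nothing about plain alternating least squares. The polynomial in our running time has much higher degree than those in~\cite{Hardt,KLLST,Har26b}. Our guarantees hold in expectation or with constant probability. For $N=0$ and $\eps=n^{-\omega(1)}$, the sample bound of~\cite{Har26b} is better than ours.

\section{Proof overview and techniques}

\paragraph{Completion as repeated denoising.}
Given an estimate $Z_0$ and a fresh sample of rate $q$, add the rescaled sampled residual to $Z_0$. The result is $B=A+\cE$, where $\cE$ has mean zero and total variance $v\le\fn{A-Z_0}^2/q$. Put $d\approx\mu k/n$. We extract from $B$ an estimate whose squared error exceeds $\fn N^2$ by about $dv$. A sample of rate $q=O(d)$ therefore shrinks the error by a constant factor until it reaches the noise level. This works from any starting point, so no initialization is needed.

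\paragraph{Noise and incoherent matrices.}
The variance of $\cE$ may be concentrated on a few rows or entries, so its spectral norm can be far too large to use. We instead split $\cE$ into two parts, according to whether the row or the column of an entry has the larger total variance. One part is small after multiplication on the left by any matrix with short rows. The other is small after such a multiplication on the right. Section~\ref{sec:soft} proves this without logarithmic losses.

\paragraph{Least squares update.}
This suggests fitting an incoherent rank-$k$ matrix $Z$ to $B$. To make the problem convex, we replace the projection onto the range of $Z$ by a matrix $0\preceq P\preceq I$ with small trace and small diagonal. The pair $(Z,P)$ describes a random rank-$k$ matrix with mean $Z$ and some variance $\psi$. We minimize $\fn{B-Z}^2+(1-\beta)\psi$. For $\beta=0$ this is the expected loss of the random matrix. For $\beta>0$ it is strongly convex in $Z$, which gives the rate $1/\eta$.

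A first-order solver would be slow on eigenvalues that are much larger than the residual. Section~\ref{sec:update} shows that those can be handled by one noisy power step $W\mapsto BW$. Section~\ref{sec:solver} solves the remaining bounded problem.

\paragraph{Restoring incoherence.}
Truncating singular vectors and then orthonormalizing can destroy incoherence again, because the truncated basis may be ill-conditioned. Hardt controls conditioning by adding Gaussian noise. We orthonormalize the truncated basis jointly with the part that was cut off. This deterministic step loses only an absolute constant in both error and coherence (Section~\ref{sec:trim}).

\paragraph{Putting things together.}
Figure~\ref{fig:main} gives the algorithm. Half of the sample is spent on reaching the noise level, and the other half on one final update.

\begin{figure}[ht]
\fbox{\begin{minipage}{0.97\textwidth}
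\textbf{Input:} Entries of $A$ on a sample of rate $p$; parameters $k,\mu$; a choice of $\beta\in\{0,1/3\}$.
\begin{enumerate}
\item Put $d=16\mu k/n$ and $L=\lfloor p/(2C_1d)\rfloor$, where $C_1$ is a large absolute constant.
\item Split the sample into independent samples $\Omega_1,\dots,\Omega_L$ of rate $C_1d$ and $\Omega_{L+1}$ of rate $p/2$ (Appendix~\ref{app:split}).
\item Put $Z^{(0)}=0$. For $\ell=1,\dots,L$, put $Z^{(\ell)}=\textsc{Trim}(\textsc{Update}(Z^{(\ell-1)},\Omega_\ell,0))$.
\end{enumerate}
\textbf{Output:} $\hM=\textsc{Update}(Z^{(L)},\Omega_{L+1},\beta)$.
\end{minipage}}
\caption{The completion algorithm.}\label{fig:main}
\end{figure}

\subsection{Further discussion of related work}

The view of alternating minimization as a noisy power method is due to Jain, Netrapalli and Sanghavi~\cite{JNS13} and was developed in~\cite{Hardt}. Hardt and Wootters~\cite{HW14} made the dependence on the condition number logarithmic, at the price of a factor $k^9$. Gamarnik, Li and Zhang~\cite{GLZ17} avoid the factor $\log n$ in approximate noise-free completion, with polynomial dependence on the rank and condition number. Koltchinskii, Lounici and Tsybakov~\cite{KLT11} prove an oracle inequality with leading constant one. Its remainder has order $kn\log n\cdot\max_{ij}A_{ij}^2/p$ and does not vanish with $N$.

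Several of our tools are borrowed. Correcting a residual with fresh samples appears in~\cite{Gro11,JN15}, and discarding heavy rows in~\cite{KMO10,KLLST}. Without its diagonal constraints, our relaxation is the one behind the spectral $k$-support norm~\cite{MPS14} and the matrix perspective reformulation~\cite{BCP23}. Discounting the variance to get a fast rate is the idea of $Q$-aggregation~\cite{DRZ12}. Grothendieck-type inequalities are used to avoid logarithms for sparse or heavy-tailed random matrices in~\cite{LLV17,RV18,JO20}, and Lemma~\ref{lem:split} follows that approach. Rounding to a random projection appears in~\cite{WK08}. Our solver is a sketched matrix multiplicative weights method in the style of~\cite{AK16}.

\subsection{Preliminaries and notation}

We write $\|\cdot\|$ and $\|\cdot\|_*$ for the spectral and nuclear norms, $\cR(\cdot)$ for the range, and $P^+$ for the pseudoinverse. The map $P_\Omega$ sets the entries outside $\Omega$ to zero. For a matrix $X$ with $n$ rows, let $\lev(X)=\max_i\|e_i^\top X\|^2$. Let $\cM(k,d)$ be the set of symmetric matrices of rank at most $k$ whose range has an orthonormal basis $U$ with $\lev(U)\le d$. From now on $d=16\mu k/n$, so that $M\in\cM(k,d/16)$.

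If $S$ has at most $s$ nonzero entries per row, then Cauchy--Schwarz in each row gives
\begin{equation}\label{eq:sparse}
\fn{SX}\le\sqrt{sd}\,\fn S\qquad\text{whenever }\lev(X)\le d .
\end{equation}

Running times count real arithmetic operations and draws of uniform or Gaussian variables. We charge $\poly(r)$ for an eigendecomposition of an $r\times r$ matrix. The singular value decomposition of a matrix given by $n\times r$ factors then costs $n\poly(r)$.

\section{Soft matrices and sampling noise}\label{sec:soft}

\begin{definition}
A \emph{soft matrix of rank $r$} is a pair $(Z,P)$ of symmetric $n\times n$ matrices with
\[
0\preceq P\preceq I,\qquad \tr P\le r,\qquad \max_iP_{ii}\le d,\qquad \cR(Z)\subseteq\cR(P).
\]
Its \emph{variance} is $\psi=\tr\bigl(Z(P^+-I)Z\bigr)$.
\end{definition}

The range condition implies $Z(P^+-I)Z\succeq0$. Every $Z\in\cM(r,d)$, paired with the projection onto its range, is a soft matrix of variance zero.

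\begin{lemma}[Rounding]\label{lem:round}
From a soft matrix of integer rank $r$ one can sample a matrix $\widehat Z$ of rank at most $r$ with $\E\widehat Z=Z$ and $\E\fn{\widehat Z-Z}^2=\psi$.
\end{lemma}
\begin{proof}
Write $P=\sum_a\pi_aw_aw_a^\top$ with orthonormal $w_a$ and $0<\pi_a\le1$. Place disjoint half-open intervals of lengths $\pi_a$ in $[0,r)$. Draw $u$ uniformly from $[0,1)$, and select $a$ if its interval meets $u+\mathbb Z$. At most $r$ indices are selected, and $a$ is selected with probability $\pi_a$. Let $\widehat Z$ be the sum of $\pi_a^{-1}w_aw_a^\top Z$ over the selected $a$. Then $\E\widehat Z=Z$ and $\E\fn{\widehat Z}^2=\sum_a\|Zw_a\|^2/\pi_a=\tr(ZP^+Z)$.
\end{proof}

The next lemma is our main probabilistic tool.

\begin{lemma}\label{lem:split}
Let $G$ be an $n\times n$ matrix with independent mean-zero entries, and let $v=\E\fn G^2<\infty$. There is a deterministic partition of the positions into two sets, giving a decomposition $G=G_1+G_2^\top$, such that
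\[
\E\sup_{\lev(X)\le d}\fn{X^\top G_a}^2\le16\,dv\qquad(a=1,2).
\]
\end{lemma}
\begin{proof}
Put $v_{ij}=\E G_{ij}^2$, $r_i=\sum_jv_{ij}$ and $c_j=\sum_iv_{ij}$. We ignore rows and columns of variance zero. Let $G_1$ keep the entries with $r_i\ge c_j$, and let $G_2^\top$ keep the others. We treat $G_1$. The argument for $G_2$ exchanges rows and columns.

Let $g_i$ be the rows of $G_1$ and define $f=\sup_{\|y\|\le1}\sum_i|\ip{g_i}y|$. For fixed $\|y\|\le1$, Jensen's inequality and Cauchy--Schwarz give
\[
\sum_i\E|\ip{g_i}y|
\le\sum_i\Bigl(\sum_{j:\,c_j\le r_i}v_{ij}y_j^2\Bigr)^{1/2}
\le\Bigl(\sum_ir_i\Bigr)^{1/2}\Bigl(\sum_jy_j^2\sum_{i:\,r_i\ge c_j}\frac{v_{ij}}{r_i}\Bigr)^{1/2}\le\sqrt v .
\]
The last step holds because the innermost sum is at most $\sum_iv_{ij}/c_j=1$. Let $\chi_i$ be independent uniform signs. Symmetrization, followed by the contraction principle for the $1$-Lipschitz function $|\cdot|$ (see~\cite[Chapter 11]{BLM13}), yields
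\[
\E f\le\sqrt v+2\,\E\sup_{\|y\|\le1}\sum_i\chi_i|\ip{g_i}y|
\le\sqrt v+2\,\E\Bigl\|\sum_i\chi_ig_i\Bigr\|\le3\sqrt v .
\]
Replacing $g_i$ by an independent copy $g_i'$ changes $f$ by at most $\|g_i-g_i'\|$. By the Efron--Stein inequality, $\operatorname{Var}f\le\frac12\sum_i\E\|g_i-g_i'\|^2\le v$. Hence $\E f^2\le10v$.

We finish with the usual proof of the little Grothendieck inequality. Fix $G_1$ and a matrix $X$ with rows $x_i$ of norm at most $\sqrt d$. For a standard Gaussian vector $h$, put $z_i=\|x_i\|\operatorname{sign}\ip{x_i}h$. Then $\E_h[zh^\top]=\sqrt{2/\pi}\,X$. The coordinates of $h$ are orthonormal in $L^2$, so Bessel's inequality gives
\[
\tfrac2\pi\fn{G_1^\top X}^2\le\E_h\|G_1^\top z\|^2\le df^2,
\]
where we used $\|z\|_\infty\le\sqrt d$. The lemma follows since $5\pi<16$.
\end{proof}

\begin{lemma}\label{lem:corr}
Let $G,v$ be as above and put $\cE=(G+G^\top)/2$. Let $U$ be a fixed orthonormal matrix with $\lev(U)\le d$. Then $\E\fn{\cE U}^2\le dv$. Moreover, there is a random variable $\xi_U$ with $\E\xi_U^2\le100\,dv$ such that
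\[
|\ip{\cE}{Z-M'}|\le\xi_U\bigl(\fn{Z-M'}^2+\psi\bigr)^{1/2}
\]
simultaneously for all soft matrices $(Z,P)$ and all symmetric $M'$ with $\cR(M')\subseteq\cR(U)$.
\end{lemma}
\begin{proof}
Independence gives $\E\fn{GU}^2=\sum_{ij}v_{ij}\|e_j^\top U\|^2\le dv$. The same bound holds for $G^\top$, $G_1$ and $G_2$, and the first claim follows. Put
\[
\xi_U=\sum_{a=1}^2\Bigl(\fn{G_aU}+\sup_{\lev(X)\le d}\fn{X^\top G_a}\Bigr).
\]
Its $L^2$ norm is at most $10\sqrt{dv}$ by Lemma~\ref{lem:split}.

The matrix $H=Z-M'$ is symmetric, so $\ip{\cE}H=\ip{G_1}H+\ip{G_2}H$. With $Q=I-UU^\top$ we have $HQ=ZQ$, and hence $H=HUU^\top+P^{1/2}(P^+)^{1/2}ZQ$. Therefore
\[
|\ip{G_a}H|\le\fn{G_aU}\fn H+\fn{P^{1/2}G_a}\,\fn{(P^+)^{1/2}ZQ}.
\]
Finally, $\lev(P^{1/2})=\max_iP_{ii}\le d$, and
\[
\fn{(P^+)^{1/2}ZQ}^2=\fn{HQ}^2+\tr\bigl(QZ(P^+-I)ZQ\bigr)\le\fn H^2+\psi.\qedhere
\]
\end{proof}

\section{Least squares update rule}\label{sec:update}

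The update is shown in Figure~\ref{fig:update}. It calls the following solver, which we construct in Section~\ref{sec:solver}.

\begin{proposition}\label{prop:solver}
Let $\beta\in[0,1]$, $\delta\in(0,1)$, $\tau\ge0$, and let $0\le r\le k$ be an integer. Let $B'=S+V$ with $S,V$ symmetric. Assume that $S$ has at most $s\ge1$ nonzero entries per row and $\sqrt{sd}\,\fn S\le\tau$. Assume that $V$ is given in factored form, has rank at most $2k$, and satisfies $\|V\|\le\tau$.

There is a randomized algorithm \textsc{SoftLS} that runs in time $n\poly(s,k,1/\delta,\log n)$ and returns a soft matrix $(Z,P)$ of rank $r$, in factored form, with the following property. For every $M'\in\cM(r,d)$ with $\|M'\|\le\tau$,
\[
\E\Bigl[\fn{B'-Z}^2+(1-\beta)\psi+\tfrac\beta2\fn{Z-M'}^2\Bigr]\le\fn{B'-M'}^2+\delta\tau^2 .
\]
\end{proposition}

\begin{figure}[ht]
\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Input:} $Z_0\in\cM(k,d)$; entries of $A$ on a sample $\Omega$ of rate $q$; $\beta\in\{0,1/3\}$.
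\begin{enumerate}
\item Let $S$ be the symmetric part of $q^{-1}P_\Omega(A-Z_0)$, and put $B=Z_0+S$.
\item Let $s$ be the maximum of $1$, $qn$, and the largest number of nonzero entries in a row of $S$. Put $\rho=\sqrt{sd}\,\fn S$ and $K=300s$.
\item Let $W\in\mathbb R^{n\times j}$ consist of the orthonormal eigenvectors of $Z_0$ whose eigenvalues exceed $K\rho$ in absolute value. Put $Z_1=BW(W^\top BW)^{-1}W^\top B$, or $Z_1=0$ if $j=0$.
\item Run \textsc{SoftLS} on $B-Z_1=S+(Z_0-Z_1)$ with parameters $\beta$, $r=k-j$, $\tau=2K\rho$ and $\delta=1/(4K^2s)$. Call the result $(Z,P)$.
\item If $\beta=0$, let $\widehat Z$ be one rounding of $(Z,P)$. If $\beta=1/3$, let $\widehat Z$ be the average of two independent roundings.
\end{enumerate}
\textbf{Output:} $\hM=Z_1+\widehat Z$.
\end{minipage}}
\caption{$\textsc{Update}(Z_0,\Omega,\beta)$.}\label{fig:update}
\end{figure}

We first check that the update is well defined. Put $Q=I-WW^\top$ and $\cT(H)=H-QHQ$. The map $\cT$ is an orthogonal projection on matrices, and $\fn{\cT(H)}^2\le2\fn{HW}^2$ for symmetric $H$. By~\eqref{eq:sparse} we have $\fn{SW}\le\rho$. So all eigenvalues of $W^\top BW$ exceed $(K-1)\rho$ in absolute value, and the inverse exists. Substituting $BW=W(W^\top BW)+QSW$ gives
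\begin{equation}\label{eq:Z1}
Z_1=\cT(B)+F,\qquad F=QSW(W^\top BW)^{-1}W^\top SQ,\qquad\fn F\le2\rho/K .
\end{equation}
Thus $Z_0-Z_1=QZ_0Q-\cT(S)-F$ has spectral norm at most $(K+3)\rho\le\tau$, and Proposition~\ref{prop:solver} applies. The output has rank at most $k$ if $\beta=0$, and at most $2k$ if $\beta=1/3$.

\begin{theorem}[One step]\label{thm:step}
There is an absolute constant $C_0$ for which the following holds. Fix $Z_0,M\in\cM(k,d)$, let $N=A-M$, and put
\[
\zeta^2=C_0\,\frac dq\,\bigl(\fn N^2+\fn{Z_0-M}^2\bigr).
\]
\begin{enumerate}
\item If $\beta=1/3$, then $\E\fn{A-\hM}^2\le\fn N^2+22\zeta^2$.
\item If $\beta=0$, then $\E\fn{A-\hM}^2\le(\fn N+6\zeta)^2$.
\item If $\beta=0$ and $M$ is the best rank-$k$ approximation of $A$ with $\gamma_k>0$, then $\E\fn{M-\hM}^2\le36\zeta^2/\gamma_k^2$.
\end{enumerate}
\end{theorem}

We collect the dependence on the sample in one random variable. Let $R=A-Z_0$ and $G=q^{-1}P_\Omega(R)-R$. Then $S=R+\cE$ and $B=A+\cE$, where $\cE=(G+G^\top)/2$. Both $\E\fn G^2$ and $\E\fn S^2$ are at most $\fn R^2/q$. Let $U$ and $U_0$ be orthonormal bases of $\cR(M)$ and $\cR(Z_0)$, and define
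\[
\xi=\max\bigl\{\xi_U,\ \xi_{U_0},\ \fn{\cE U_0},\ \sqrt d\,\fn S,\ \fn N/\sqrt s\bigr\}.
\]
By Lemma~\ref{lem:corr} and the inequality $1/s\le1/(qn)\le d/q$, we can choose $C_0$ so that $\E\xi^2\le\zeta^2$.

\subsection{Removing the large eigenvalues}

The next lemma shows that little is lost by committing to $Z_1$. It holds for every outcome of the sample.

\begin{lemma}\label{lem:deflate}
There is $M_2\in\cM(k-j,d)$ with $\|M_2\|\le\tau$, whose range lies in $\cR(U)$ or in $\cR(U_0)$, such that $M_*=Z_1+M_2$ satisfies
\[
\fn{A-M_*}^2+\tfrac18\fn{M_*-M}^2\le\fn N^2+15\xi^2 .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a comparison matrix near $Z_0$.} Put $H=M-Z_0$. Let $M_\circ=M$ if $\fn H\le8\rho$, and $M_\circ=Z_0$ otherwise. In both cases $\fn{M_\circ-Z_0}\le8\rho$. We claim that
\begin{equation}\label{eq:near}
\fn{A-M_\circ}^2+\tfrac14\fn{M_\circ-M}^2\le\fn N^2+4\xi^2 .
\end{equation}
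Only the second case needs proof. We have $H=UU^\top H+(I-UU^\top)HU_0U_0^\top$, so~\eqref{eq:sparse} gives $|\ip SH|\le2\rho\fn H\le\fn H^2/4$. Lemma~\ref{lem:corr}, applied to $Z_0$ with variance zero, gives $|\ip{\cE}H|\le\xi\fn H$. Hence
\[
\fn{A-Z_0}^2-\fn N^2=2\ip{S-\cE}H-\fn H^2\le2\xi\fn H-\tfrac12\fn H^2\le4\xi^2-\tfrac14\fn H^2,
\]
which is~\eqref{eq:near}.

\emph{Step 2: the matrix $M_2$.} Let $\Pi$ be the projection onto $\cR(M_\circ)$, and write $Z_0W=W\Sigma$. Then
\[
\fn{(I-\Pi)W}=\fn{(I-\Pi)(Z_0-M_\circ)W\Sigma^{-1}}\le8/K<1 .
\]
So $\Pi W$ has rank $j$. Let $\Pi_1$ be the projection onto its range, and put $\Pi_2=\Pi-\Pi_1$. Since $\Pi_1W=\Pi W$, we have $\Pi_2Q=\Pi_2$ and
\[
\fn{Q\Pi_1}^2=j-\fn{\Pi_1W}^2=\fn{(I-\Pi)W}^2\le(8/K)^2 .
\]
Define $M_2=\Pi_2M_\circ\Pi_2$. Its range lies in $\cR(M_\circ)$, its rank is at most $k-j$, and $\|M_2\|\le\|QM_\circ Q\|\le(K+8)\rho\le\tau$.

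Because $Z_0Q=QZ_0Q$ has spectral norm at most $K\rho$, we have $\fn{\Pi_1M_\circ Q}\le8\rho+\fn{\Pi_1Q}K\rho\le16\rho$. The identity
\[
QM_\circ Q-M_2=(Q\Pi_1)(\Pi_1M_\circ Q)+\Pi_2(QM_\circ\Pi_1)(\Pi_1Q)
\]
now gives $\fn{QM_\circ Q-M_2}\le256\rho/K$. Put $\widetilde M=\cT(B)+QM_\circ Q$. By~\eqref{eq:Z1},
\begin{equation}\label{eq:close}
\fn{M_*-\widetilde M}\le258\rho/K .
\end{equation}

\emph{Step 3: the error.} We have
\[
A-\widetilde M=Q(A-M_\circ)Q-\cT(\cE),\qquad \widetilde M-M_\circ=\cT(A-M_\circ)+\cT(\cE),
\]
and $\fn{\cT(\cE)}^2\le2\fn{\cE W}^2\le2\xi^2$. Since $\cT$ is an orthogonal projection,
\[
\fn{A-\widetilde M}^2+\tfrac12\fn{\widetilde M-M_\circ}^2
\le\fn{A-M_\circ}^2+2\fn{\cT(\cE)}^2\le\fn{A-M_\circ}^2+4\xi^2 .
\]
Let $\Phi(Y)=(\fn{A-Y}^2+\frac18\fn{Y-M}^2)^{1/2}$. Combining the last display with~\eqref{eq:near} gives $\Phi(\widetilde M)^2\le\fn N^2+8\xi^2$. The function $\Phi$ is $\sqrt{9/8}$-Lipschitz. So~\eqref{eq:close} and $K=300s$ give $\Phi(M_*)\le\Phi(\widetilde M)+\rho/s\le\Phi(\widetilde M)+\xi/\sqrt s$. Squaring and using $\Phi(\widetilde M)/\sqrt s\le3\xi$ proves the lemma.
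\end{proof}

\subsection{Proof of Theorem~\ref{thm:step}}

\begin{proof}
Fix the sample, and let $\E'$ denote expectation over the solver and the rounding. Put $A'=A-Z_1$ and $D=\E'[\fn{Z-M_2}^2+\psi]$. Apply Proposition~\ref{prop:solver} with $B'=A'+\cE$ and $M'=M_2$, noting that $\delta\tau^2=d\fn S^2\le\xi^2$. Expanding the squares leaves the cross term $2\ip{\cE}{Z-M_2}$. Lemma~\ref{lem:corr} bounds it, because that lemma is uniform in $Z$ and $M_2$. We obtain
\begin{equation}\label{eq:basic}
\E'\Bigl[\fn{A'-Z}^2+\bigl(1-\tfrac{3\beta}2\bigr)\psi\Bigr]+\tfrac\beta2D\le\fn{A-M_*}^2+\xi^2+2\xi\sqrt D .
\end{equation}

Let $\beta=1/3$. By Lemma~\ref{lem:round}, the left side equals $\E'\fn{A-\hM}^2+D/6$. Since $2\xi\sqrt D-D/6\le6\xi^2$, Lemma~\ref{lem:deflate} gives $\E'\fn{A-\hM}^2\le\fn N^2+22\xi^2$. This proves the first claim.

Let $\beta=0$. The left side of~\eqref{eq:basic} is now $\E'\fn{A-\hM}^2$, and $D=\E'\fn{\hM-M_*}^2$. By the triangle inequality in $L^2$,
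\[
2\xi\sqrt D\le2\xi\bigl(\E'\fn{\hM-M}^2\bigr)^{1/2}+\tfrac18\fn{M_*-M}^2+8\xi^2 .
\]
Put $a^2=\E\fn{A-\hM}^2$ and $h^2=\E\fn{\hM-M}^2$. Apply Lemma~\ref{lem:deflate}, average over the sample, and use Cauchy--Schwarz. This gives
\begin{equation}\label{eq:ah}
a^2\le\fn N^2+24\zeta^2+2\zeta h .
\end{equation}
Since $h\le a+\fn N$, we get $(a-\zeta)^2\le(\fn N+5\zeta)^2$. This proves the second claim.

For the third claim, put $H=\hM-M$. If $N\ne0$, then $M$ is also a best rank-$k$ approximation of $M+N/(1-\gamma_k)$. Comparing it with $\hM$ gives $2\ip NH\le(1-\gamma_k)\fn H^2$. This inequality is trivial if $N=0$. So $\fn{A-\hM}^2\ge\fn N^2+\gamma_k\fn H^2$ in every outcome. Now~\eqref{eq:ah} gives $\gamma_kh^2\le24\zeta^2+2\zeta h$, which forces $h\le6\zeta/\gamma_k$.
\end{proof}

\section{Incoherence via truncation}\label{sec:trim}

The output of \textsc{Update} need not lie in $\cM(k,d)$. The procedure in Figure~\ref{fig:trim} maps it back into this set in time $n\poly(k)$.

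\begin{figure}[ht]
\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Input:} A matrix $Z$ with compact singular value decomposition $W\Sigma V^\top$, singular values in decreasing order.
\begin{enumerate}
\item In each row of $W$, keep the longest initial segment of squared norm at most $d/4$, and set the rest to zero. Call the result $W_1$, and put $W_2=W-W_1$.
\item Put $\Theta=W_1^\top W_1+W_2^\top W_2$ and $X=W_1\Theta^{-1/2}$.
\item Let $\Pi$ project onto the eigenvectors of $XX^\top$ with eigenvalue at least $1/2$.
\end{enumerate}
\textbf{Output:} The truncation of $\frac12\Pi(Z+Z^\top)\Pi$ to its $k$ eigenvalues of largest absolute value.
\end{minipage}}
\caption{$\textsc{Trim}(Z)$.}\label{fig:trim}
\end{figure}

\begin{lemma}\label{lem:trim}
The output $Z'$ of $\textsc{Trim}(Z)$ lies in $\cM(k,d)$. For every $M\in\cM(k,d/16)$, it satisfies $\fn{Z'-M}\le22\fn{Z-M}$.
\end{lemma}
\begin{proof}
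We have $I=(W_1+W_2)^\top(W_1+W_2)\preceq2\Theta$, so $\lev(X)\le d/2$. Since $\Pi\preceq2XX^\top$, all diagonal entries of $\Pi$ are at most $d$. This proves the first claim.

Put $e=\fn{Z-M}$, let $U$ be an orthonormal basis of $\cR(M)$, and let $W^*=UU^\top W$. The rows of $W^*$ have norm at most $\sqrt d/4$, and
\[
\fn{(W-W^*)\Sigma}=\fn{(I-UU^\top)Z}\le e .
\]
Consider a row $w$ of $W$ that is truncated, and the corresponding row $w^*$ of $W^*$. Let $a$ be the first coordinate removed, and put $e_w=\|\Sigma(w-w^*)\|$. The first $a$ coordinates of $w$ have norm greater than $\sqrt d/2$, so $e_w\ge\Sigma_{aa}\sqrt d/4$. The removed part $w_{\ge a}$ therefore satisfies
\[
\|\Sigma w_{\ge a}\|\le e_w+\Sigma_{aa}\|w^*\|\le2e_w .
\]
Summing the squares over all rows gives $\fn{W_2\Sigma}\le2e$.

Next, $I-X^\top X=\Theta^{-1/2}W_2^\top W_2\Theta^{-1/2}\succeq0$. The choice of $\Pi$ then implies $X^\top(I-\Pi)X\preceq I-X^\top X$. Multiplying on both sides by $\Theta^{1/2}$ gives $W_1^\top(I-\Pi)W_1\preceq W_2^\top W_2$. Hence
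\[
\fn{(I-\Pi)Z}\le\fn{(I-\Pi)W_1\Sigma}+\fn{W_2\Sigma}\le2\fn{W_2\Sigma}\le4e .
\]
It follows that $\fn{(I-\Pi)M}\le5e$ and $\fn{M-\Pi M\Pi}\le10e$. So $\frac12\Pi(Z+Z^\top)\Pi$ is within $11e$ of $M$. Passing to a best rank-$k$ approximation at most doubles this distance.
\end{proof}

\section{Convergence bounds}

\begin{theorem}[Main]\label{thm:main}
There are absolute constants $C,c>0$ for which the following holds. Let $A$ be any symmetric $n\times n$ matrix, let $\mu\ge1$ and $M\in\cM(k,\mu k/n)$, and put $N=A-M$. Suppose that $t=pn/(\mu k)\ge1$, and define
\[
\kappa^2=\frac Ct\Bigl(\fn N^2+e^{-ct}\fn M^2\Bigr).
\]
The algorithm of Figure~\ref{fig:main} runs in expected time $n\poly(pn,\log n)$, and its output satisfies the following.
\begin{enumerate}
\item If $\beta=1/3$, then $\hM$ has rank at most $2k$ and $\E\fn{A-\hM}^2\le\fn N^2+\kappa^2$.
\item If $\beta=0$, then $\hM$ has rank at most $k$ and $\E\fn{A-\hM}^2\le(\fn N+\kappa)^2$.
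\item If $\beta=0$ and $M$ is the best rank-$k$ approximation of $A$ with $\gamma_k>0$, then $\E\fn{M-\hM}^2\le\kappa^2/\gamma_k^2$.
\end{enumerate}
\end{theorem}

We first deduce the results of the introduction.

\begin{proof}[Proof of Theorems~\ref{thm:exact}, \ref{thm:gap} and~\ref{thm:agnostic}]
Theorem~\ref{thm:exact} follows from part 2 and Markov's inequality. Theorem~\ref{thm:agnostic} follows from parts 1 and 2, using $(\fn N+\kappa)^2\le(1+\eta/2)\fn N^2+3\kappa^2/\eta$ for the rank-$k$ statement.

Under~\eqref{eq:ours} we have $\kappa^2/\gamma_k^2\le\eps^2\sigma_k^2/10$. By part 3, $\fn{M-\hM}\le\eps\sigma_k$ with probability $9/10$. Choose an orthonormal $X\in\mathbb R^{n\times k}$ whose range contains $\cR(\hM)$, and put $Y=\hM^\top X$. Then
\[
\fn{(I-UU^\top)X}=\fn{(I-XX^\top)U}\le\frac{\fn{(I-XX^\top)M}}{\sigma_k}\le\frac{\fn{M-\hM}}{\sigma_k}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

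\begin{proof}
Every $Z^{(\ell)}$ lies in $\cM(k,d)$ and is independent of $\Omega_{\ell+1}$. So Theorem~\ref{thm:step} applies conditionally in each round. Put $e_\ell=\E\fn{Z^{(\ell)}-M}^2$. By part 2 of that theorem, an update with $\beta=0$ has expected squared distance at most $(2\fn N+6\zeta)^2\le8\fn N^2+72\zeta^2$ from $M$. With $q=C_1d$, Lemma~\ref{lem:trim} gives
\[
e_\ell\le22^2\Bigl(8\fn N^2+\frac{72C_0}{C_1}\bigl(\fn N^2+e_{\ell-1}\bigr)\Bigr)\le C_2\fn N^2+\frac{e_{\ell-1}}2
\]
for suitable absolute constants $C_1,C_2$. Hence $e_L\le2C_2\fn N^2+2^{-L}\fn M^2$, where $L=\lfloor t/(32C_1)\rfloor$.

In the final update $d/q=32/t$, so $\E\zeta^2=32C_0(\fn N^2+e_L)/t$. This is at most $\kappa^2/36$ for suitable $C$ and $c$. Averaging the three parts of Theorem~\ref{thm:step} over $Z^{(L)}$ proves the three claims.

In every round, the $m$-th moment of $s$ is $O((pn+\log n)^m)$ for each fixed $m$, by the Chernoff bound. Also $k,L\le pn$. Every matrix we store is sparse, or in factored form, or a sum of the two. The running time now follows from Proposition~\ref{prop:solver}.
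\end{proof}

\section{Solving the relaxation}\label{sec:solver}

It remains to prove Proposition~\ref{prop:solver}. We use the regret bound for matrix multiplicative weights in the following form.

\begin{theorem}[\cite{AK16}]\label{thm:mmw}
Let $\nabla_1,\dots,\nabla_T$ be any symmetric $n'\times n'$ matrices of spectral norm at most $\omega$, where $T\ge\log n'$. Put $\alpha=\omega^{-1}\sqrt{\log(n')/T}$. Let $\bQ_u$ be the multiple of $\exp(-\alpha\sum_{v<u}\nabla_v)$ with trace $r$. Then every $\bP\succeq0$ of trace $r$ satisfies
\[
\frac1T\sum_{u=1}^T\ip{\nabla_u}{\bQ_u-\bP}\le2r\omega\sqrt{\log(n')/T}.
\]
\end{theorem}

\begin{proof}[Proof of Proposition~\ref{prop:solver}]
If $r=0$ or $\tau=0$, return $(0,0)$. Otherwise rescale so that $\tau=1$. Put $\delta_1=\delta/(C_3k)$ for a large absolute constant $C_3$. Below, ``polynomial'' means $\poly(s,k,1/\delta,\log n)$.

\emph{Step 1: a bounded convex program.} Call a row of $S$ heavy if its norm exceeds $1/\delta_1$. There are at most $\delta_1^2\fn S^2\le\delta_1^2/d$ heavy rows. Let $J$ be the coordinate projection onto the other indices. Each row of $JSJ$ has $\ell_1$ norm at most $\sqrt s/\delta_1$. So $\bar B=JB'J$ satisfies $\|\bar B\|\le1+\sqrt s/\delta_1$.

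Let $\theta$ range over the grid $\delta_1\mathbb Z\cap[-1,1]$. Let $\mathcal D$ be the set of tuples $\bP=(P_\theta)$ of positive semidefinite matrices supported on the non-heavy indices, with total trace at most $r$. For such a tuple put $P=\sum_\theta P_\theta$ and $Z=\sum_\theta\theta P_\theta$, and define the convex functions
\begin{align*}
f(\bP)&=-2\ip{\bar B}Z+\beta\fn Z^2+(1-\beta)\sum_\theta\theta^2\tr P_\theta,\\
\nu(\bP)&=(\|P\|-1)_++\sum_i(P_{ii}-d)_+ .
\end{align*}
Let $\mathcal F=\{\bP\in\mathcal D:\nu(\bP)=0\}$ and $f^*=\min_{\mathcal F}f$.

Write $P_\theta=X_\theta X_\theta^\top$. Let $X$ and $Y$ be the concatenations of the matrices $X_\theta$ and $\theta X_\theta$. Then $P=XX^\top$ and $Z=XY^\top$, so $\tr(ZP^+Z)\le\fn Y^2=\sum_\theta\theta^2\tr P_\theta$. Thus each $\bP\in\mathcal F$ gives a soft matrix $(Z,P)$ of rank $r$ with $\fn Z\le\sqrt k$ and
\begin{equation}\label{eq:f}
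\fn{B'-Z}^2+(1-\beta)\psi\le\fn{B'}^2+f(\bP).
\end{equation}

\emph{Step 2: it suffices to find a random $\bP\in\mathcal F$ with $\E f(\bP)\le f^*+2\delta_1$.} Write $M'=U\Lambda U^\top$. Round its eigenvalues toward zero onto the grid, obtaining $\bar\Lambda$. Let $\bar P_\theta$ be the sum of $Ju_au_a^\top J$ over the columns $u_a$ of $U$ with $\bar\Lambda_{aa}=\theta$. Then $\bar{\bP}\in\mathcal F$, and its associated matrix $\bar Z=JU\bar\Lambda U^\top J$ satisfies
\[
M'-\bar Z=(U\Lambda-JU\bar\Lambda)U^\top+JU\bar\Lambda(U-JU)^\top .
\]
The bound on the number of heavy rows gives $\fn{U-JU}\le\delta_1$, and so $\fn{U\Lambda-JU\bar\Lambda}\le2\sqrt k\delta_1$. Hence $\fn{M'-\bar Z}\le3\sqrt k\delta_1$. Applying~\eqref{eq:sparse} to $U$ and to $JU\bar\Lambda$ also gives $|\ip S{M'-\bar Z}|\le3\sqrt k\delta_1$. Moreover $\fn V\le\sqrt{2k}$, and both $\fn{\bar Z}^2$ and $\sum_\theta\theta^2\tr\bar P_\theta$ are at most $\fn{M'}^2$. Therefore
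\begin{equation}\label{eq:comp}
\fn{B'}^2+f(\bar{\bP})\le\fn{B'-M'}^2+O(k\delta_1).
\end{equation}
Evaluating $f$ at the midpoint of $\bP$ and $\bar{\bP}$ gives $f^*\le\frac12f(\bP)+\frac12f(\bar{\bP})-\frac\beta4\fn{Z-\bar Z}^2$. Equivalently,
\[
f(\bP)+\tfrac\beta2\fn{Z-\bar Z}^2\le f(\bar{\bP})+2\bigl(f(\bP)-f^*\bigr).
\]
Replacing $\bar Z$ by $M'$ on the left costs $O(k\delta_1)$. Together with~\eqref{eq:f} and~\eqref{eq:comp}, this gives the required inequality once $C_3$ is large.

\emph{Step 3: replacing the constraints by a penalty.} On $\mathcal D$, each block of the gradient of $f$ has spectral norm at most $\lambda=2\sqrt s/\delta_1+2k+3$. Given $\bP\in\mathcal D$ with $\nu=\nu(\bP)$, let $D$ be the diagonal matrix with
\[
D_{ii}=(1+\nu)^{-1/2}\min\bigl\{1,\sqrt{d/P_{ii}}\bigr\}.
\]
The \emph{repaired} tuple $(DP_\theta D)$ lies in $\mathcal F$. Shortening the long rows of $X$ moves it by at most $\sqrt\nu$ in Frobenius norm, and the scalar factor moves it by at most $\sqrt{k\nu}$. Hence
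\[
\sum_\theta\|P_\theta-DP_\theta D\|_*\le2\fn X\fn{X-DX}\le4k\sqrt\nu .
\]
So the repair increases $f$ by at most $4k\lambda\sqrt\nu\le\delta_1+\Gamma\nu$, where $\Gamma=4k^2\lambda^2/\delta_1$. Put $g=f+\Gamma\nu$. It now suffices to find $\bP\in\mathcal D$ with $\E g(\bP)\le f^*+\delta_1$ and to repair it.

\emph{Step 4: minimizing $g$.} Regard a tuple as a block diagonal matrix, with one extra $1\times1$ block that brings its trace to $r$. Its dimension is $n'=O(n/\delta_1)$. At any point of $\mathcal D$, the function $g$ has a subgradient $\nabla=\nabla^0+\nabla^1+\nabla^2$ that vanishes on the extra block, with
\[
\nabla^0_\theta=-2\theta\bar B+(1-\beta)\theta^2I,\qquad
\nabla^1_\theta=2\beta\theta Z+\Gamma ww^\top,\qquad
\nabla^2_\theta=\Gamma\operatorname{diag}\bigl(\mathbf 1\{P_{ii}>d\}\bigr).
\]
Here $w$ is a top unit eigenvector of $P$ if $\|P\|>1$, and $w=0$ otherwise. The term $\nabla^0$ does not depend on the point. Choose a polynomial $\omega$ that bounds $\|\nabla^0\|+\fn{\nabla^1}+\|\nabla^2\|$ on all of $\mathcal D$. Define the norm
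\[
[H]=\omega^{-1}|\ip{\nabla^0}H|+\fn H+\sum_i|H_{ii}|\ \le\ 3\|H\|_* .
\]
Every one of these subgradients satisfies $|\ip\nabla H|\le\omega[H]$.

Fix integers $T\ge\log n'$ and $m\ge2$. For $u=1,\dots,T$, let $\alpha$ and $\bQ_u$ be as in Theorem~\ref{thm:mmw}. We do not compute $\bQ_u$, but only a sketch of it. Let $E_u$ be a Taylor polynomial approximation of $\exp(-\frac\alpha2\sum_{v<u}\nabla_v)$ with relative error at most $1/m$ on each eigenvalue. The exponent has norm at most $T$, so degree $O(T+\log m)$ suffices. Let $\mathbf G$ be a fresh block diagonal matrix whose blocks have $m$ columns and independent $N(0,1/m)$ entries. Put
\[
\widehat{\bQ}_u=r\,\frac{E_u\mathbf G\mathbf G^\top E_u}{\fn{E_u\mathbf G}^2}\in\mathcal D,
\]
and let $\nabla_u$ be the subgradient above at $\widehat{\bQ}_u$. We return $\bP=\frac1T\sum_u\widehat{\bQ}_u$.

To bound the sketching error, condition on the earlier steps. The matrix $\bQ'=rE_u^2/\tr E_u^2$ satisfies $\|\bQ'-\bQ_u\|_*=O(k/m)$. Put $\widetilde{\bQ}=(\bQ')^{1/2}\mathbf G\mathbf G^\top(\bQ')^{1/2}$. It has mean $\bQ'$. The Gaussian fourth moment formula gives, for any fixed symmetric block diagonal $H$,
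\[
\E\ip H{\widetilde{\bQ}-\bQ'}^2\le\frac{2k^2\|H\|^2}m,\qquad
\E\fn{\widetilde{\bQ}-\bQ'}^2\le\frac{2k^2}m,\qquad
\E(\widetilde{\bQ}_{ii}-\bQ'_{ii})^2=\frac{2(\bQ'_{ii})^2}m .
\]
So the expectation of $[\widetilde{\bQ}-\bQ']$ is $O(k/\sqrt m)$. The matrix $\widehat{\bQ}_u$ is $\widetilde{\bQ}$ rescaled to trace $r$. Thus $\|\widehat{\bQ}_u-\widetilde{\bQ}\|_*=|\tr\widetilde{\bQ}-r|$, which has expectation $O(k/\sqrt m)$ by the case $H=I$. Altogether, $[\widehat{\bQ}_u-\bQ_u]$ has expectation $O(k/\sqrt m)$.

Let $\bP^*\in\mathcal F$ attain $f^*$, so that $g(\bP^*)=f^*$. By convexity and Theorem~\ref{thm:mmw},
\[
\E g(\bP)-f^*\le\frac1T\sum_u\E\ip{\nabla_u}{\widehat{\bQ}_u-\bP^*}
\le2k\omega\sqrt{\frac{\log n'}T}+O\Bigl(\frac{k\omega}{\sqrt m}\Bigr).
\]
This is at most $\delta_1$ for polynomial $T$ and $m$.

Finally, we bound the running time. Each $\widehat{\bQ}_u$ is stored through factors with $m$ columns per block. From these we obtain the diagonal of $P$, its top eigenvector and a factorization of $Z$ in $n$ times polynomial time. Each block of $\nabla_u$ is a sparse matrix plus a factored matrix of polynomial rank. So $E_u\mathbf G$ can be computed within the same bound, and so can the repair.
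\end{proof}

\appendix

\section{Lower bounds}\label{app:lower}

We show that neither term in part 1 of Theorem~\ref{thm:main} can be improved beyond the constants. The block construction is that of Cand\`es and Tao~\cite{CT10}.

\begin{theorem}
There is an absolute constant $p_0>0$ with the following property. Let $\mu\ge1$, let $b=n/(\mu k)$ be an integer, and suppose that $p\le p_0$ and $t=pb\ge1$. For every estimator $\hM$ of rank at most $2k$, possibly randomized:
\begin{enumerate}
\item There is a nonzero $A=M\in\cM(k,1/b)$ with $\E\fn{A-\hM}^2\ge\frac12e^{-4t}\fn M^2$.
\item There are a symmetric $A$ and $M\in\cM(k,1/b)$ such that $N=A-M$ satisfies $\fn N\ge\fn M>0$ and $\E\fn{A-\hM}^2\ge(1+\frac1{64t})\fn N^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $p_0\le1/12$, so that $b\ge12$. Fix $k$ disjoint blocks of $b$ indices, and draw $x\in\{\pm1\}^n$ uniformly. For $\alpha\in(0,1]$, put $M_{ij}=\alpha x_ix_j$ if $i,j$ share a block, and $M_{ij}=0$ otherwise. Then $M\in\cM(k,1/b)$ and $\fn M^2=\alpha^2kb^2$.

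Call $\{i,j\}$ an edge if $i\ne j$ share a block. Given $x$, let the entries $A_{ij}=A_{ji}\in\{\pm1\}$ on edges be independent with mean $M_{ij}$. Elsewhere put $A_{ij}=M_{ij}$. It suffices to prove each bound on average over $(x,A)$.

For part 1 take $\alpha=1$, so that $A=M$. With probability at least $(1-p)^{2b}\ge e^{-4t}$, no edge at $i$ is observed. In that case, for each edge $\{i,j\}$, the entry $M_{ij}$ is a uniform sign given the data. The expected squared error is therefore at least $e^{-4t}kb(b-1)$.

For part 2 take $\alpha^2=1/(16t)$. Then $\fn M^2\le\fn N^2\le2kb^2$ always. Given the data and all signs other than $x_i$, the mean of $x_i$ is $\tanh(y_i\operatorname{artanh}\alpha)$, where $y_i=\sum_jA_{ij}x_j$ runs over the observed edges at $i$. Each edge is observed with probability at most $2p$, so $\E y_i^2\le2t+(2t\alpha)^2=9t/4$. The conditional mean of $x_i$ thus has second moment at most $(9t/4)\operatorname{artanh}^2\alpha\le1/4$. By Jensen's inequality, $\bar M=\E[M\mid\text{data}]$ satisfies
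\[
\E\fn{\bar M}^2\le(1/4+1/b)\fn M^2\le\fn M^2/3 .
\]

Let $A_{\rm obs}$ be the restriction of $A$ to the observed edges, and let $w^2$ be the sum of its $2k$ largest squared singular values. Given $x$, each block of $A_{\rm obs}$ has a mean of spectral norm at most $2p\alpha b\le\sqrt b$. A symmetric $b\times b$ matrix with independent, centered, uniformly bounded entries has norm $O(\sqrt b)$ except with probability $4e^{-b}$~\cite[Corollary 4.4.8]{Ver18}. Hence
\[
\E w^2\le O(kb)+4kb^2e^{-b}=O(kb)=O(p)\fn M^2 .
\]

The matrix $\E[A\mid\text{data}]$ equals $A_{\rm obs}$ on the observed edges and $\bar M$ elsewhere. Its inner product with $\hM$ is therefore at most $(\fn{\bar M}+w)\fn{\hM}$. The norm $\fn A$ is deterministic, so for small $p_0$,
\[
\E\fn{A-\hM}^2\ge\fn A^2-\E(\fn{\bar M}+w)^2\ge\fn A^2-\tfrac12\fn M^2=\E\fn N^2+\tfrac12\fn M^2 .
\]
Finally, $\frac12\fn M^2=kb^2/(32t)\ge\fn N^2/(64t)$.
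\end{proof}

\section{Splitting the sample}\label{app:split}

We use a standard simulation, as in~\cite{Hardt}. Suppose that $\sum_\ell q_\ell\le p$. The union of independent samples of rates $q_\ell$ has rate $p'=1-\prod_\ell(1-q_\ell)\le p$. Keep each observed position with probability $p'/p$. For each position kept, draw a vector of independent Bernoulli$(q_\ell)$ variables conditioned on being nonzero, and assign the position to the samples it indicates. The resulting samples are independent and have rates $q_\ell$.

\section{Rectangular matrices}\label{app:rect}

Let $A,M\in\mathbb R^{n_1\times n_2}$, where $M$ has rank $k$ and both of its singular spaces have coherence at most $\mu$. Apply the algorithm to the dilation $\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$. The dilation of $M$ lies in $\cM(2k,\mu k/\min\{n_1,n_2\})$. Appendix~\ref{app:split} supplies independent samples of rate $p/2$ for the two off-diagonal blocks, and the diagonal blocks are known.

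Return one of the two off-diagonal blocks of the output, chosen uniformly at random and transposed if necessary. Its expected squared error is at most half that of the whole output, while dilation doubles $\fn M^2$ and $\fn N^2$. The three bounds of Theorem~\ref{thm:main} therefore hold with $t=p\min\{n_1,n_2\}/(2\mu k)$ and with the output ranks doubled.

\end{document}
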